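\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\clip}{\mathrm{clip}}

\title{Optimal Quantization for Batch Normalization:\\ A Short Proof with Three Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantized neural network, Batch Normalization (BN) followed by an activation with $n+1$ levels can be computed exactly in integer arithmetic, using one scale $K$ for all values of the BN parameters. Lin, Sun, Xie, Zhou and Zhang proved that every $K>(n-1)(n-3)/2$ works when $n>4$, and that the least such scale $K_n$ exceeds $n^2/4$ when $n\ge 27$. We give short, self-contained proofs of their bounds with no loss in the constants or in the range of $n$. For the upper bound, we observe that the closure of the interval of usable slopes contains three fractions with denominators below $n$, and that three such fractions cannot be close together. For the lower bound, two test sequences give the stronger estimate $K_n\ge (n-3)^2/3+1$. More tests of the same kind show that $K_n=n^2/2-O(n^{3/2})$.
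\end{abstract}

\section{Introduction}

Quantized neural networks store weights and activations as short integers, so that inference can run on small devices. Batch Normalization (BN) \cite{ioffe} does not fit this format directly, because a trained BN layer is an affine map with real coefficients. Rounding these coefficients can move an input across an activation threshold and change the output.

Lin, Sun, Xie, Zhou and Zhang \cite{lin} showed that no error need occur. The two coefficients can be replaced by fractions whose common denominator $K$ depends only on the number $n$ of thresholds. Their main result \cite[Propositions 2 and 3]{lin} bounds the least such denominator $K_n$ above and below by quadratic functions of $n$. To prove the upper bound, they estimate the length of the interval of slopes that reproduce a given sequence of thresholds. They write this length as a fraction and treat the numerators $1$, $2$ and at least $3$ separately. Most of the work concerns numerator $1$, where a nested case analysis of fractional parts bounds the denominators of the two endpoints. Their lower bound combines three test sequences with a further case analysis. We know of no other proof of these bounds.

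Threshold sequences are known in digital geometry as digital straight segments. Dorst and Smeulders \cite{dorst} described the set of lines that produce a given segment, and McIlroy \cite{mcilroy} simplified the description by means of Farey series. In the parameter plane this set is a triangle or a quadrilateral, and its vertices have three distinct Farey fractions as slopes. Thus the existence of the middle fraction that we use is classical. We do not need the description of the polygon, however, and obtain the fraction in a few lines from the width function of minimax line fitting. Our estimate for three fractions uses an inequality form of the identity that defines the index of a Farey fraction \cite{hall}. The gap between two fractions also appears in recent work on exact requantization \cite[Theorem 1]{chen}, for a different rounding model.

This paper contributes the following.
\begin{itemize}
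\item We prove the upper bound of \cite{lin}, with its exact threshold, by looking at a third fraction inside the slope interval. The difficult case of numerator $1$ then takes one line.
\item We prove a stronger lower bound from two test sequences, without case analysis.
\item As a by-product, we determine the leading constant: $K_n/n^2\to 1/2$.
\end{itemize}
From \cite{lin} we keep the passage to thresholds, the idea of measuring the slope interval after eliminating the offset, and the shape of the test sequences. Everything we use is proved here.

Section \ref{sec:form} states the problems, and Section \ref{sec:theory} gives the results and the ideas behind them. Section \ref{sec:num} compares the bounds with known values, and Section \ref{sec:con} concludes. The complete proofs are in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:form}

A layer with quantized weights and inputs produces an integer accumulator $N$. At inference time the bias, the BN operator and the quantization scales combine into one affine map $N\mapsto (N+b)/t$, where $t\neq0$ and $b$ are real. The activation rounds this value down and clips it to $\{0,1,\dots,n\}$. For $k$-bit activations, $n=2^k-1$. We write $\clip(u,0,n)=\min\{\max\{u,0\},n\}$ and $[n]=\{1,\dots,n\}$. Throughout, $n$ and $K$ are positive integers.

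The two problems of \cite{lin} concern the identity
\begin{equation}\label{eq:clip}
\clip\left(\left\lfloor\frac{N+b}{t}\right\rfloor,0,n\right)
=\clip\left(\left\lfloor\frac{NK+B}{T}\right\rfloor,0,n\right)
\qquad\text{for all } N\in\Z .
\end{equation}

\begin{problem}\label{pr:1}
Given $n$, find a small $K$ such that every real pair $t\ne0$, $b$ has an integer pair $T\neq0$, $B$ satisfying Eq.~\eqref{eq:clip}.
\end{problem}

\begin{problem}\label{pr:2}
Given such a $K$ and a pair $t,b$, compute $T$ and $B$.
\end{problem}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Analysis of Problem \ref{pr:1}}

For $t>0$, the left side of Eq.~\eqref{eq:clip} is at least $i\in[n]$ exactly when $N$ is at least the threshold $S_i=\lceil it-b\rceil$. We call $K$ \emph{admissible for $n$} if, for all real $t\neq0$ and $b$, there are integers $T,B$ with
\begin{equation}\label{eq:thr}
\lceil it-b\rceil=\left\lceil\frac{iT-B}{K}\right\rceil\qquad\text{for all } i\in[n].
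\end{equation}
Let $K_n$ be the least admissible $K$. This is the definition used in \cite{lin}. It allows $T=0$, a case that is handled there by a separate sign function. Our first proposition shows that no such device is needed once $K\ge n$.

\begin{prop}\label{p:red}
Every solution $K$ of Problem \ref{pr:1} is admissible. Every admissible $K\ge n$ solves Problem \ref{pr:1}.
\end{prop}

The next two propositions contain the main result of \cite{lin}. Their proofs do not depend on Proposition \ref{p:red} or on each other.

\begin{prop}\label{p:up}
$K_n$ exists for every $n$. If $n>4$, every $K>\frac{(n-1)(n-3)}{2}$ is admissible, and so $K_n\le\frac{(n-1)(n-3)}{2}+1$.
\end{prop}

The idea is to study the width
\begin{equation}\label{eq:w}
w(s)=\max_{i\in[n]}\,(is-S_i)-\min_{i\in[n]}\,(is-S_i).
\end{equation}
A slope $s=T/K$ can be used when $w(s)<1$. This holds on an interval around $t$, at whose endpoints $w=1$. Since $w$ is smaller inside the interval, it must bend there. Both endpoints and the bend are fractions with denominators below $n$, and three such fractions span a length of at least $\frac{2}{(n-1)(n-3)}$. Appendix \ref{app:up} gives the proof.

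For the lower bound we use the sequences $0,1,\dots,1,2$, each of which confines $K/T$ to an interval of length two. We choose the second sequence according to the value of $T$ that serves the first.

\begin{prop}\label{p:low}
If $n>4$, then $K_n\ge\frac{(n-3)^2}{3}+1$. In particular, $K_n\ge\frac{(n-1)^2}{4}$ for $n\ge15$, and $K_n>\frac{n^2}{4}$ for $n\ge22$.
\end{prop}

The last inequality is stated in \cite{lin} for $n\ge27$. Using about $\sqrt{n/2}$ sequences instead of two, we match the upper bound to first order.

\begin{prop}\label{p:asy}
If $n>4$, then $K_n>\frac12(n-1)^2-\sqrt2\,(n-1)^{3/2}$. Consequently $K_n=\frac12n^2-O(n^{3/2})$.
\end{prop}

\begin{remark}
If $n>4$ and $K>\frac{(n-1)(n-3)}{2}$, then $K\ge n$. By Proposition \ref{p:red}, all the bounds above therefore hold for Problem \ref{pr:1} itself, with the constraint $T\ne0$.
\end{remark}

\begin{remark}
Let $n=2^k-1$ with $k\ge5$. Then $\frac13(n-3)^2\ge\frac13\left(\frac78\right)^2 4^k>2^{2k-2}$, while $\frac12(n-1)(n-3)<2^{2k-1}$. So the least admissible power of two for $k$-bit activations is exactly $2^{2k-1}$.
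\end{remark}

\subsection{Analysis of Problem \ref{pr:2}}

For the scales in Proposition \ref{p:up}, the proof also computes $T$ and $B$. It produces an open interval that contains $t$, is longer than $1/K$, and has $w<1$ throughout. Hence one of $T=\lfloor Kt\rfloor$ and $T=\lceil Kt\rceil$ satisfies $w(T/K)<1$, and $B=\max_i(iT-KS_i)$ completes a solution of Eq.~\eqref{eq:thr}. These are the choices found in \cite[Propositions 4 and 8]{lin}. Appendix \ref{app:red} shows how to pass from Eq.~\eqref{eq:thr} to Eq.~\eqref{eq:clip}, including the cases $t<0$ and $T\le 0$.

\section{Numerical Comparison}\label{sec:num}

Table \ref{tab} compares the bounds with the values of $K_n$ that were found by computer search in \cite{lin}. We quote these values and do not use them in any proof. The value $K_9=13$ reported there shows that Proposition \ref{p:low} can hold with equality.

\begin{table}[ht]
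\centering
\caption{Integer bounds on $K_n$ for $k$-bit activations, $n=2^k-1$.}\label{tab}
\medskip
\begin{tabular}{lrrrrr}
\toprule
$n$ & 15 & 31 & 63 & 127 & 255\\
\midrule
Lower bound of \cite{lin} & 49 & 241 & 993 & 4033 & 16257\\
Lower bound of Proposition \ref{p:low} & 49 & 263 & 1201 & 5127 & 21169\\
Lower bound of Proposition \ref{p:asy} & 24 & 218 & 1232 & 5938 & 26534\\
$K_n$ as reported in \cite{lin} & 51 & 289 & 1459 & 6499 & 28323\\
Upper bound of Proposition \ref{p:up} & 85 & 421 & 1861 & 7813 & 32005\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We have reproved the bounds on the shared scale for exact BN quantization. The sufficient scale $(n-1)(n-3)/2$ now has a direct explanation. It is the reciprocal of the least span of three fractions with denominators below $n$, a span attained by $\frac1{n-1},\frac1{n-2},\frac1{n-3}$. Slopes that are unit fractions already force $K_n$ to be asymptotically this large.

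\appendix
\section{Proof of Propositions}\label{app}

Throughout the appendix, $m=n-1$.

\subsection{Proof of Proposition \ref{p:red}}\label{app:red}

\begin{proof}
Suppose first that $t,T>0$. Both sides of Eq.~\eqref{eq:clip} take values in $\{0,\dots,n\}$. For $i\in[n]$, the left side is at least $i$ exactly when $N\ge\lceil it-b\rceil$, and the right side is at least $i$ exactly when $N\ge\lceil (iT-B)/K\rceil$. So Eqs.~\eqref{eq:clip} and \eqref{eq:thr} are equivalent for $t,T>0$.

Let $K$ solve Problem \ref{pr:1}. If $t>0$, letting $N\to\infty$ in Eq.~\eqref{eq:clip} shows that $T>0$, so Eq.~\eqref{eq:thr} holds. Negative $t$ follows, because Eq.~\eqref{eq:thr} is preserved by $(t,T)\mapsto(t-h,T-hK)$ for $h\in\Z$.

Conversely, let $K\ge n$ be admissible. Changing the signs of $N,t,b,T,B$ together leaves Eq.~\eqref{eq:clip} unchanged, so we may assume $t>0$. Take $T,B$ satisfying Eq.~\eqref{eq:thr}. If $T>0$, we are done. If $T\le0$, the sequence $S_i$ is both nondecreasing and nonincreasing, hence constant. Since $K\ge n$, the pair $T=1$, $B=n-KS_1$ then also satisfies Eq.~\eqref{eq:thr}.
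\end{proof}

\subsection{Proof of Proposition \ref{p:up}}\label{app:up}

\begin{lemma}[Three fractions]\label{l:three}
Let $m\ge4$, and let $x<y<z$ be fractions with denominators $p,q,r\in[m]$, respectively. Then $z-x\ge\delta$, where $\delta=\frac{2}{m(m-2)}$.
\end{lemma}

\begin{proof}
Note that $\delta\le 4/m^2\le 1/m$. Distinct fractions with the same denominator in $[m]$ differ by at least $1/m$. So we may assume that $p,q,r$ are distinct, and then one of them is at most $m-2$. Adding the two gaps gives
\begin{equation}\label{eq:gaps}
z-x\ \ge\ \frac1{pq}+\frac1{qr}\ =\ \frac{p+r}{q}\cdot\frac1{pr}.
\end{equation}
If $q\le m-2$, this is at least $\delta$. Otherwise $pr\le m(m-2)$. As $z-x$ is a positive integer multiple of $1/(pr)$, we are done unless $z-x=1/(pr)$. In that case Eq.~\eqref{eq:gaps} gives $p+r\le q\le m$, so $z-x=1/(pr)\ge4/m^2\ge\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:up}]
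A scale that is admissible for $n=5$ is admissible for all smaller $n$. So let $n\ge5$ and $K>m(m-2)/2$, and fix $t,b$. Put $S_i=\lceil it-b\rceil$ and $f_i(s)=is-S_i$, so that $w=\max_i f_i-\min_i f_i$ as in Eq.~\eqref{eq:w}.

Every $f_i(t)$ lies in $(b-1,b]$, so $w(t)<1$. The function $w$ is continuous, and $w(s)\ge|f_2(s)-f_1(s)|\to\infty$ as $s\to\pm\infty$. Hence there are $x<t<z$ with
\[
w(x)=w(z)=1\qquad\text{and}\qquad w<1\ \text{ on }(x,z).
\]
In particular, $w$ is not affine on $[x,z]$. So two of the lines $f_i$ cross at some $y\in(x,z)$, for otherwise their order would be fixed on this interval and $w$ would be affine.

At each $s\in\{x,y,z\}$, some difference $f_i(s)-f_j(s)$ with $i\ne j$ equals $0$ or $1$, and therefore $(i-j)s\in\Z$. Thus $x,y,z$ are fractions with denominators in $[m]$. Lemma \ref{l:three} gives $z-x>1/K$, so $T/K\in(x,z)$ for some integer $T$.

Finally, let $B=\max_i(iT-KS_i)\in\Z$. Since $w(T/K)<1$, we have $-K<iT-KS_i-B\le0$ for all $i\in[n]$. This is Eq.~\eqref{eq:thr}.
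\end{proof}

\subsection{Proof of Proposition \ref{p:low}}\label{app:low}

\begin{lemma}[Test sequences]\label{l:test}
If $K$ is admissible and $a$ is an integer with $2\le a\le m$, there is a positive integer $T_a$ with
\[
(a-2)\,T_a<K<a\,T_a .
\]
\end{lemma}

\begin{proof}
Take $t=b=1/(a-1)$, so that $S_1=0$, $S_2=S_a=1$ and $S_{a+1}=2$. Let $T_a,B$ satisfy Eq.~\eqref{eq:thr}, and put $u_i=(iT_a-B)/K$. From $u_1\le0$ and $u_{a+1}>1$ we get $aT_a>K$. From $u_2>0$ and $u_a\le1$ we get $(a-2)T_a<K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:low}]
Let $K$ be admissible, and put $T=T_m$ and $a=\lfloor K/T\rfloor$. By Lemma \ref{l:test}, $2\le m-2\le a<m$, so the lemma also applies to $a$. From $aT\le K<aT_a$ we get $T_a\ge T+1$, and hence
\[
(a-2)(T+1)<K<(a+1)T .
\]
The outer integers differ by at least $2$, which says that $3T\ge a$. Therefore
\[
K\ \ge\ (m-2)T+1\ \ge\ \frac{(m-2)^2}{3}+1\ =\ \frac{(n-3)^2}{3}+1 .
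\]
The last expression equals both
\[
\frac{(n-1)^2}{4}+\frac{(n-3)(n-15)}{12}
\qquad\text{and}\qquad
\frac{n^2}{4}+\frac{(n-2)(n-22)+4}{12},
\]
which gives the other two claims.
\end{proof}

\subsection{Proof of Proposition \ref{p:asy}}

\begin{proof}
Let $K$ be admissible, and put $h=\lceil\sqrt{m/2}\,\rceil$. Since $m\ge4$, we have $2h\le m$. For $4\le a\le m$, Lemma \ref{l:test} gives $(a-2)T_a<K<(a-2)T_{a-2}$, so $T_{a-2}\ge T_a+1$. Starting from $T_m>K/m$ and taking $h-1$ such steps, we obtain
\[
K>(m-2h)\,T_{m-2h+2}\ge(m-2h)\left(\frac Km+h-1\right).
\]
Solving for $K$, and using $h-1\le\sqrt{m/2}\le h$, yields
\[
K>\frac{m^2}{2}-\frac{m^2}{2h}-m(h-1)\ \ge\ \frac{m^2}{2}-\sqrt2\,m^{3/2}.
\]
Together with Proposition \ref{p:up}, this gives $K_n=\frac12n^2-O(n^{3/2})$.
\end{proof}

\end{document}
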